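# Approximation Rates of One-Qubit Neural Networks: Hölder Classes, Barron Spaces and Optimality among Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast data re-uploading quantum neural networks approximate smooth functions of $d\ge2$ variables. One qubit with $n$ fixed encoding gates approximates the Hölder class of order $s$ at the exact rate $(n\log n)^{-s/d}$ in every $L^p$ norm. No circuit with $n$ gates, on any number of qubits, has a better rate. With trainable frequencies, the exact rate on the Barron class of order $s$ is $(n\log n)^{-1/2-s/d}$, and one qubit again attains it. With fixed encodings, the optimal $L^2$ exponent on this class is $\min\{s,\frac12+\frac sd\}$.

**Keywords:** Quantum neural networks; Data re-uploading; Approximation rates; Hölder classes; Barron functions

## 1. Introduction

Let $\Omega=[0,1]^d$, let $X,Y,Z$ be the Pauli matrices, and put $R(t)=e^{-itZ/2}$. A one-qubit data re-uploading network [3, 4] computes
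$$F(x)=\langle0|W(x)^*ZW(x)|0\rangle,\qquad W(x)=U_nR(x_{j_n})U_{n-1}\cdots U_1R(x_{j_1})U_0. \tag{1}$$
The matrices $U_i\in SU(2)$ are trainable, and the coordinates are read in the fixed order $j_i\equiv i\pmod d$. We compare three classes.

- $\Sigma_n$ consists of the functions (1).
- $\Sigma_n^{\rm tr}$ is obtained by replacing $R(x_{j_i})$ with $R(\omega_i\cdot x)$, where $\omega_i\in\mathbb R^d$ is trainable.
- $\Gamma_n$ allows any number of qubits, initialized to $|0\rangle$, and at most $n$ gates. Each gate is a two-qubit unitary independent of $x$, or $R(\omega\cdot x)$ on one qubit. The output is the expectation of $Z$ on the first qubit.

These classes increase with $n$, and $\Sigma_n\subset\Sigma_n^{\rm tr}\subset\Gamma_{2n+1}$.

For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, write $C^s=C^{k,\alpha}$. The Barron norm is
$$\|f\|_{\mathscr B^s(\Omega)}=\inf_{f_e|_\Omega=f}\int_{\mathbb R^d}(1+|\omega|)^s|\hat f_e(\omega)|\,d\omega,$$
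where $f_e\in L^1(\mathbb R^d)$. Fix $M>0$ and $0<\rho<1$. Let $\mathcal H^s$ and $\mathcal F^s$ be the sets of real functions with $|f|\le\rho$ on $\Omega$ and norm at most $M$ in $C^s(\Omega)$ and $\mathscr B^s(\Omega)$, respectively. We study
$$E(\mathcal K,\Sigma)_p=\sup_{f\in\mathcal K}\inf_{F\in\Sigma}\|f-F\|_{L^p(\Omega)}.$$
Implied constants may depend on $d,s,M,\rho$.

Yu, Yao, Li and Wang [4] proved that (1) is universal for $d=1$. They suggested that it may fail for $d\ge2$, and asked for efficient universal circuits in several variables. Two later results address this.

**Theorem A** (Pérez-Salinas et al. [5]). *The amplitudes $\langle0|W(x)|0\rangle$ of one-qubit circuits with a fixed encoding gate for each coordinate uniformly approximate every continuous function on $\Omega$ of modulus at most one.*

**Theorem B** (Yu et al. [6]). *Let $s>1$, $\|f\|_{C^s}\le1$, $K\ge2$ and $0<\Delta<1/(3K)$. Two nested circuits with $O(\log K)$ qubits and depth $O((K^d+\Delta^{-1})\log K)$ approximate $f$ within $O(K^{-s})$ outside a set of measure at most $dK\Delta$.*

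Theorem A gives no rate. Theorem B gives $(n/\log n)^{-s/d}$ at depth $n$, with a growing number of qubits. Rates for periodic functions appear in [7]. The multi-qubit model of [8] reaches $n^{-s/d}$ in $L^2$ with $n$ parameters, which is optimal when the parameters depend continuously on the target. Lower bounds exhibiting the curse of dimensionality appear in [9]. Related work treats the cost of replacing trainable encodings by fixed ones [10] and the query complexity of multivariate quantum signal processing [11]. Two questions remain.

**Question 1.** What is the optimal rate of quantum circuits on $\mathcal H^s$, in terms of the number of gates?

**Question 2.** How much is lost by using one qubit and fixed encodings?

Our first theorem answers both.

**Theorem 1.** *Let $d\ge2$, $s>0$ and $1\le p\le\infty$. For $n\ge2$,*
$$E(\mathcal H^s,\Sigma_n)_p\asymp E(\mathcal H^s,\Gamma_n)_p\asymp(n\log n)^{-s/d}.$$

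**Corollary 1.** *For $d\ge2$, accuracy $\varepsilon$ on $\mathcal H^s$ takes $\Theta(\varepsilon^{-d/s}/\log(1/\varepsilon))$ gates as $\varepsilon\to0$. Additional qubits and trainable frequencies save at most a constant factor.*

The rate is faster than $n^{-s/d}$, which is possible because our parameters depend discontinuously on $f$. For $d=1$ the class $\Sigma_n$ lies in a linear space of dimension $2n+1$, so there is no such gain.

Our starting point is the method of Lu and Huang [1, Lemma 2 and Theorem 1], which originates with Siegel and Xu [2]. One cuts off an extension of the target, expands it on a frequency lattice, and retains the important terms. Fixed encodings generate exactly such lattice frequencies. Since a circuit multiplies its gates, we expand the angle $\arccos f$, because angles add under multiplication. We prove every form of the expansion that we use.

We also use quantum signal processing [12]. Nesting it is an idea from [13], in the spirit of Barrington's theorem [14]. Storing many digits in one parameter is the bit extraction technique [15]. Reading those digits requires large angles, and Lemma 3 shows how to produce them without lengthening the circuit.

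We need some terminology and four lemmas. A *word of length $m$* is a product of $m$ gates $R(y_j)$, in any order, and constant matrices in $SU(2)$. For $\phi:\mathbb R^d\to\mathbb R$, let $\ell(\phi,\varepsilon)$ be the least length of a word $W$ with
$$\sup_y\|W(y)-R(\phi(y))\|\le\varepsilon .$$
All functions below may depend on a large parameter $N$.

- We call $\phi$ a **phase of cost $T$** if $\ell(\phi,N^{-A})\le C_AT$ for every $A>0$.
- We call $g$ a **signal of cost $T$** if $\|g\|_\infty\lesssim1$ and $\ell(\tau g,N^{-A})\le C_{A,\gamma}T$ for all $A,\gamma>0$ and $|\tau|\le N^{-\gamma}$.

These bounds are required for sufficiently large $N$. The constants and thresholds may depend on $A,\gamma,d,s,M,\rho$. They are uniform in the target and in all summation indices.

A coordinate $y_j$ is a phase of cost $1$, and a constant is a phase of cost $0$. Translating $y$ preserves costs. Bounded multiples of signals are signals.

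To turn a word into a network, put $y=2x$. Since $(iX)R(t)(iX)^*=R(-t)$, any $2d$ consecutive uploads in (1) can produce $R(2x_j)$, with the other coordinates cancelling. Conjugation by a constant matrix turns $R(\phi)$ into $e^{-i\phi X/2}$, whose output is $\cos\phi$. Thus, for every $A$, a phase $\phi$ of cost $T$ gives a network with $O_A(T)$ uploads such that
$$|F(x)-\cos\phi(2x)|\le2N^{-A}. \tag{2}$$

**Lemma 1.** *Let $u$ be a real trigonometric polynomial of degree at most $r$, with $\|u\|_\infty\le\delta\le1$. For each integer $K\ge1$, a word of length $2Kr$ in $R(t)$ approximates $R(u(t))$ uniformly within $2\delta^{K/2}$.*

*Proof.* Put $\varepsilon=\delta^K$ and
$$P=\frac1{1+\varepsilon}\sum_{k<K}\frac{(-iu/2)^k}{k!}.$$
Taylor's theorem gives $|P|\le1$ and $|P-e^{-iu/2}|\le2\varepsilon$. By the Fejér–Riesz theorem, $1-|P|^2=|Q|^2$ for some $Q$ with frequencies in $[-Kr,Kr]$.

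Whenever $P,Q$ have degree at most $D$ and $|P|^2+|Q|^2=1$, the matrix $\begin{pmatrix}P&-Q\\ \bar Q&\bar P\end{pmatrix}$ is a word of length $2D$; see [12] or [4, Lemma 3]. Its squared distance from $R(u)$ is
$$|P-e^{-iu/2}|^2+|Q|^2=2\operatorname{Re}(1-Pe^{iu/2})\le4\varepsilon.\qquad\square$$

**Lemma 2.**

(i) *A signed sum of $N^{O(1)}$ phases is a phase. A sum of $N^{O(1)}$ signals is a signal, provided that it is uniformly bounded. In both cases the costs add.*

(ii) *Let $\phi$ be a phase of cost $T$, and let $u$ be a real trigonometric polynomial of degree $r\le N^{O(1)}$ with $\|u\|_\infty\lesssim1$. Then $u(\phi)$ is a signal of cost $rT$.*

(iii) *A product of a bounded number of signals is a signal, and the costs add.*

*Proof.* Errors add in a product of unitary matrices, and a factor $N^{O(1)}$ in the error is absorbed by increasing $A$. So (i) follows from $R(\phi)R(\psi)=R(\phi+\psi)$ and conjugation by $iX$.

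For (ii), apply Lemma 1 to $\tau u$, with $K$ large in terms of $A$ and $\gamma$. Replace each $R(t)$ by a word approximating $R(\phi)$.

For (iii), let $g_1,\dots,g_k$ have costs $T_1,\dots,T_k$, and let $|\tau|\le N^{-\gamma}$. Put $\delta=N^{-\gamma/(k+1)}$ and $\phi_i=\delta g_i$. Each $\phi_i$ is a phase of cost $T_i$, and $\tau\prod g_i=\tau'\prod\phi_i$ with $|\tau'|\le\delta$. If $v$ is the Taylor polynomial of $\arcsin$ of degree $K$, then
$$\tau'\prod_i\phi_i=\tau'\prod_iv(\sin\phi_i)+O_K(\delta^K).$$
The first term on the right is a sum of $O_K(1)$ terms $c\cos(\sum_im_i\phi_i+b)$, with integers $|m_i|\le K$ and $|c|\lesssim_K\delta$. By (i) and (ii), it is a phase of cost $\sum T_i$. Choose $K$ large in terms of $A$ and $\gamma$, and use $\|R(\phi)-R(\psi)\|\le|\phi-\psi|$. $\square$

The next lemma stores a table with fewer gates than it has entries.

**Lemma 3.** *Let $d\ge2$, let $N^{1/2}\le r\le N$ be an integer, and let $r^{-1/8}\le\eta\le\frac12$. Given $c_k\in[-1,1]$ for $k\in\{0,\dots,r-1\}^d$, there is a real trigonometric polynomial $\Phi$ such that*
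$$|\cos\Phi(2\pi k/r)-c_k|\le2\pi\eta,\qquad\|\nabla\Phi\|_\infty\lesssim r^{5/4},$$
*and $\Phi$ is a phase of cost $r^d\log(1/\eta)/\log r$.*

*Proof.* Put $B=\lceil1/\eta\rceil\le\eta^{-2}$ and $L=\lfloor\log r/(4\log B)\rfloor$. Then $L\ge1$, $B^L\le r^{1/4}$ and $L\asymp\log r/\log(1/\eta)$. Let $G$ be the power of two in $[r/L,2r/L)$.

Write $k=(k',k_d)$ and $k_d=gL+b$, where $0\le g<G$ and $0\le b<L$. Put $\theta_k=(2\pi)^{-1}\arccos c_k$, and set $\theta_k=0$ if $k_d\ge r$. Pack $L$ entries into the number
$$z_{k',g}=\sum_{b=0}^{L-1}\lfloor B\theta_{k',gL+b}\rfloor B^{-b-1}\in[0,1).$$
The fractional part of $B^bz_{k',g}$ is within $1/B$ of $\theta_k$. Since cosine is even, any signs $\epsilon_{k',g}$ satisfy
$$|\cos(2\pi B^b\epsilon_{k',g}z_{k',g})-c_k|\le2\pi\eta. \tag{3}$$

Let $(h_{tg})$ be a Hadamard matrix of order $G$, and define
$$a_{k',t}=\frac1G\sum_gh_{tg}\epsilon_{k',g}z_{k',g},\qquad\text{so that}\qquad\epsilon_{k',g}z_{k',g}=\sum_ta_{k',t}h_{tg}. \tag{4}$$
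For independent random signs, Hoeffding's inequality gives $\mathbb P(|a_{k',t}|>\lambda)\le2e^{-G\lambda^2/2}$. A union bound over $t$, for each $k'$ separately, gives signs with
$$|a_{k',t}|\le\sqrt{2\log(4G)/G}\lesssim r^{-1/2}\log r. \tag{5}$$

For $0\le l<r$, let $\kappa_l$ be the translate by $2\pi l/r$ of the Fejér kernel $\big(\frac{\sin(rt/2)}{r\sin(t/2)}\big)^2$. These polynomials are nonnegative, have degree less than $r$ and sum to $1$. Also $\kappa_l(2\pi l'/r)=\delta_{ll'}$. With $g$ and $b$ determined by $k_d$, define
$$\Phi(y)=2\pi\sum_kB^b\epsilon_{k',g}z_{k',g}\prod_{i=1}^d\kappa_{k_i}(y_i).$$
The estimate at the grid points is (3). Since $\|\Phi\|_\infty\le2\pi r^{1/4}$, Bernstein's inequality gives the gradient bound.

By (4),
$$\Phi(y)=\sum_t\sum_{k_2,\dots,k_{d-1}}\Big(\sum_{k_1}a_{k',t}\kappa_{k_1}(y_1)\Big)\prod_{i=2}^{d-1}\kappa_{k_i}(y_i)\,\Big(2\pi\sum_{k_d}B^bh_{tg}\kappa_{k_d}(y_d)\Big).$$
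There are $Gr^{d-2}$ summands. By (5), each is a product of $d$ univariate polynomials bounded by $1$, times a number of size $O(r^{-1/4}\log r)=O(N^{-1/16})$. By Lemma 2, each summand is a phase of cost $r$. Hence $\Phi$ is a phase of cost $Gr^{d-1}\asymp r^d/L$. $\square$

For the lower bounds, fix $\zeta\in C_c^\infty((0,1)^d)$ equal to $1$ on $[\frac14,\frac34]^d$. For signs $\epsilon_k$, put
$$g_\epsilon(x)=\sum_{k\in\{0,\dots,r-1\}^d}\epsilon_k\zeta(rx-k).$$
We count sign patterns, as Caro and Datta [16] do to bound the pseudo-dimension of circuits.

**Lemma 4.** *Let $d\ge1$ and $n\ge2$. There is an integer $r$ with $r^d\asymp n\log n$ such that, for every $\lambda>0$, some $\epsilon$ satisfies*
$$\inf_{F\in\Gamma_n}\|\lambda g_\epsilon-F\|_{L^1(\Omega)}\ge2^{-d}\lambda/20.$$

*Proof.* Put $m=r^d$. Fix $a\in\Omega$ and consider the points $x_k=(k+a)/r$. A circuit involves at most $2n+1$ qubits, so there are at most $(Cn)^{2n}$ layouts.

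For a fixed layout, take as variables the real and imaginary parts of the entries of the two-qubit gates. For each encoding gate, add those of $e^{i\omega\cdot a/(2r)}$ and $e^{i\omega_l/(2r)}$, $1\le l\le d$. Then each $F(x_k)$ is a real polynomial of degree at most $D=2ndr$ in $v\le Cn$ variables.

By Warren's theorem [17], $m$ such polynomials have at most $(8eDm)^v$ sign patterns in $\{-1,0,1\}^m$. So $\Gamma_n$ has at most $(2nr)^{C'n}$ sign patterns on these points, with $C'=C'(d)$.

Suppose that every $\epsilon$ admits $F_\epsilon\in\Gamma_n$ with error less than $2^{-d}\lambda/20$. For $a\in[\frac14,\frac34]^d$, let $w(\epsilon,a)$ be the fraction of indices with $\operatorname{sgn}F_\epsilon(x_k)\ne\epsilon_k$. At each such point the error is at least $\lambda$. Hence the mean of $w(\epsilon,a)$ over $a$ is less than $1/20$. By averaging and Markov's inequality, there is one $a$ with $w(\epsilon,a)\le1/10$ for at least half of all $\epsilon$.

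A given pattern is within Hamming distance $m/10$ of at most $\sum_{i\le m/10}\binom mi\le2^{m/2}$ vectors $\epsilon$. Therefore $2^{m/2-1}\le(2nr)^{C'n}$. This is false for $r=\lceil(C_0n\log n)^{1/d}\rceil$ when $C_0=C_0(d)$ is large. $\square$

## 2. The Proof of Theorem 1

For a small constant $c$, every function $cr^{-s}g_\epsilon$ belongs to $\mathcal H^s$. Lemma 4 gives $E(\mathcal H^s,\Gamma_n)_1\gtrsim(n\log n)^{-s/d}$. Since $\Sigma_n\subset\Gamma_{2n+1}$, it remains to prove the upper bound for $\Sigma_n$ with $p=\infty$ and $n$ large.

Let $f\in\mathcal H^s$. Since $|f|\le\rho<1$, the function $\arccos f(y/2)$ has bounded $C^s$ norm on $[0,2]^d$. Extend it, multiply by a smooth cutoff and periodize. This gives a $2\pi$-periodic $\phi$ with $\|\phi\|_{C^s}\lesssim1$ and $f(x)=\cos\phi(2x)$ on $\Omega$. Jackson's theorem provides real trigonometric polynomials $P_j$, of degree at most $2^j$ in each variable, such that
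$$\|\phi-P_j\|_\infty\lesssim2^{-js}. \tag{6}$$

Fix a smooth even function $\chi$ supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. At level $j$, put
$$q=2^{j+2},\qquad\psi(t)=\frac1q\sum_{l\in\mathbb Z}\chi(l/q)e^{ilt},\qquad\Psi(y)=\prod_i\psi(y_i).$$
Let $\Lambda_j$ be the grid $(2\pi/q)\mathbb Z^d$ modulo $2\pi$. For every trigonometric polynomial $P$ of coordinate degree at most $2^j$,
$$P(y)=\sum_{z\in\Lambda_j}P(z)\Psi(y-z),\qquad\sum_{z\in\Lambda_j}|\Psi(y-z)|\big(1+q\operatorname{dist}(y,z)\big)\lesssim1. \tag{7}$$
The identity is checked on exponentials. The bound follows from Poisson summation, which gives $|\psi(t)|\lesssim(1+q|t|)^{-3}$ for $|t|\le\pi$.

Let $N=2^J$, $\gamma=1/(32(s+1))$ and $j_0=\lceil(1-\gamma)J\rceil$.

**Claim 1.** *$P_{j_0}$ is a phase of cost $N^{d-\gamma}$.*

Apply the identity in (7) in the variables $y_2,\dots,y_d$. It writes the bounded function $P_{j_0}$ as a sum of $q^{d-1}$ products of $d$ bounded univariate polynomials of degree at most $q$. By Lemma 2, $P_{j_0}$ is a signal of cost $q^d\asymp N^{(1-\gamma)d}$. Split it into $\lceil N^\gamma\rceil$ equal parts. Each part is a phase, and the total cost is of order $N^{d-\gamma(d-1)}\le N^{d-\gamma}$.

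**Claim 2.** *For $j_0<j\le J$, there is a phase $\widetilde\Delta_j$ of cost $2^{jd}(J-j+1)/J$ such that $\Delta_j=P_j-P_{j-1}$ satisfies*
$$\|\Delta_j-\widetilde\Delta_j\|_\infty\lesssim N^{-s}2^{-(J-j)}.$$

By (6), $\|\Delta_j\|_\infty\le\delta:=C2^{-js}\lesssim N^{-s/2}$. Put
$$r=2^{\lceil3j/4\rceil},\qquad\eta=2^{-(s+1)(J-j)-1}.$$
Then $\eta\ge\frac12N^{-1/32}$. For large $N$ the hypotheses of Lemma 3 hold, and
$$r^{5/4}/q\lesssim2^{-j/16}\lesssim\eta,\qquad q\lesssim r^d/J. \tag{8}$$
The second bound holds because $r^d\ge2^{3j/2}$.

Split $\Lambda_j$ into $(q/r)^d$ shifted lattices $\Lambda_{j,a}=a+(2\pi/r)\mathbb Z^d$. For each of them, Lemma 3 and a translation give a phase $\Phi_a$ of cost $r^d(J-j+1)/J$ with
$$|\delta\cos\Phi_a(z)-\Delta_j(z)|\le2\pi\delta\eta\qquad(z\in\Lambda_{j,a}).$$
The window $w_a(y)=\sum_{z\in\Lambda_{j,a}}\Psi(y-z)$ is a product of $d$ bounded univariate polynomials of degree at most $q$. So it is a signal of cost $q$. Define
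$$\widetilde\Delta_j=\delta\sum_aw_a\cos\Phi_a.$$
By Lemma 2 and (8), this is a phase of cost
$$(q/r)^d\big(q+r^d(J-j+1)/J\big)\lesssim2^{jd}(J-j+1)/J.$$
By (7), (8) and the gradient bound in Lemma 3,
$$|\Delta_j(y)-\widetilde\Delta_j(y)|\le\sum_a\sum_{z\in\Lambda_{j,a}}|\Psi(y-z)|\,|\Delta_j(z)-\delta\cos\Phi_a(y)|\lesssim\delta\Big(\eta+\frac{r^{5/4}}q\Big)\lesssim\delta\eta.$$
Since $\delta\eta\lesssim N^{-s}2^{-(J-j)}$, the claim follows.

By the two claims, $\tilde\phi=P_{j_0}+\sum_{j_0<j\le J}\widetilde\Delta_j$ is a phase of cost $N^d/J$, and $\|\phi-\tilde\phi\|_\infty\lesssim N^{-s}$. Applying (2) with $A=s$ gives a network with at most $CN^d/J$ uploads and uniform error $O(N^{-s})$. Take the largest $J$ with $CN^d/J\le n$. Then $N^d\asymp n\log n$, which proves Theorem 1 and Corollary 1. $\square$

## 3. One-Qubit Networks on Barron Spaces

For Barron functions there is a quantum benchmark and a classical one.

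**Theorem C** (Gonon and Jacquier [18]). *Circuits with $O(n)$ weights and $O(\log n)$ qubits approximate a continuous integrable function with integrable Fourier transform at the $L^2$ rate $n^{-1/2}$.*

**Theorem D** (Siegel and Xu [2]; see also [1, Theorem 1]). *Sums of $n$ complex exponentials approximate the unit ball of $\mathscr B^s(\Omega)$ in $L^2(\Omega)$ at the rate $n^{-1/2-s/d}$.*

**Question 3.** Can quantum circuits reach or exceed the rate in Theorem D?

**Question 4.** Does the answer depend on whether the frequencies are trainable?

**Theorem 2.** *Let $d\ge1$, $s>0$ and $1\le p\le\infty$. For $n\ge2$,*
$$E(\mathcal F^s,\Sigma_n^{\rm tr})_p\asymp E(\mathcal F^s,\Gamma_n)_p\asymp(n\log n)^{-\frac12-\frac sd}.$$

**Theorem 3.** *Let $d\ge2$, $s_*=\frac d{2(d-1)}$ and $E_n=E(\mathcal F^s,\Sigma_n)_2$. For $n\ge2$,*
$$\begin{aligned}&E_n\asymp n^{-s}&&\text{if }0<s<s_*,\\&n^{-s}\lesssim E_n\lesssim(n/\log n)^{-s}&&\text{if }s=s_*,\\&(n\log n)^{-\frac12-\frac sd}\lesssim E_n\lesssim n^{-\frac12-\frac sd}&&\text{if }s>s_*.\end{aligned}$$

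Thus trainable frequencies improve the $L^2$ exponent exactly when $s<s_*$.

Both proofs begin with a lattice expansion of the angle. For a $2\pi$-periodic function, write
$$\|g\|_{(s)}=\sum_{\xi\in\mathbb Z^d}(1+|\xi|)^s|\hat g_\xi|.$$
The weight is submultiplicative, so $\|gh\|_{(s)}\le\|g\|_{(s)}\|h\|_{(s)}$.

**Lemma 5.** *For $f\in\mathcal F^s$, there is a real periodic $\phi$ with $\|\phi\|_{(s)}\lesssim1$ and $f(x)=\cos\phi(2x)$ on $\Omega$.*

*Proof.* Choose a real extension $f_e$ whose weighted Fourier integral is at most $2M$. Let $\chi_0\in C_c^\infty((-1,2)^d)$ equal $1$ on $\Omega$, and let $g$ be the $2\pi$-periodization of $(\chi_0f_e)(y/2)$. Then $g(2x)=f(x)$ on $\Omega$. With the Fourier kernel $e^{-2\pi i\omega\cdot x}$, we have $\hat g_\xi=\pi^{-d}(\hat\chi_0*\hat f_e)(\xi/\pi)$. Submultiplicativity and the rapid decay of $\hat\chi_0$ give
$$\sum_\xi(1+|\xi|)^s|\hat\chi_0(\xi/\pi-\omega)|\lesssim(1+|\omega|)^s.$$
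Hence $\|g\|_{(s)}\lesssim1$. This is the expansion of [1, 2], with no shift of the lattice.

Next we bound $\|e^{itg}\|_{(s)}$ by a power of $1+|t|$. Write $g=g_1+g_2$, where $g_1$ contains the frequencies with $|\xi|\le K:=(1+|t|)^{1/s}$. Fix an integer $k>s+d$. The derivatives of $e^{itg_1}$ up to order $k$ are $O(((1+|t|)K)^k)$, so $\|e^{itg_1}\|_{(s)}$ obeys the same bound.

We also have $\|tg_2\|_{(0)}\lesssim1$. The inequality $(1+|\xi_1+\dots+\xi_l|)^s\le l^s\sum_i(1+|\xi_i|)^s$ gives
$$\|u^l\|_{(s)}\le l^{s+1}\|u\|_{(s)}\|u\|_{(0)}^{l-1}.$$
Summing the exponential series yields $\|e^{itg_2}\|_{(s)}\lesssim1+|t|$. So $\|e^{itg}\|_{(s)}\lesssim(1+|t|)^C$.

Finally, choose a real $h\in C_c^\infty(\mathbb R)$ equal to $\arccos$ on $[-\rho,\rho]$. Since $\hat h$ decays rapidly, $\phi=h(g)=\int\hat h(t)e^{2\pi itg}\,dt$ has the required properties. $\square$

An *atom of level $j$* is a function $\cos(\xi\cdot y+\nu\pi/2)$ with $\xi\in\mathbb Z^d$, $|\xi|_\infty\le2^j$ and $\nu\in\{0,1,2,3\}$. There are $O(D_j)$ of them, where $D_j=2^{jd}$. Grouping the frequencies of $\phi$ dyadically gives
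$$\phi=\sum_{j\ge0}\delta_ju_j,\qquad\delta_j\ge0,\qquad\sum_j2^{js}\delta_j\lesssim1. \tag{9}$$
Here each $u_j=\sum_ic_ie_i$ is a combination of atoms of level $j$, with $c_i\ge0$ and $\sum_ic_i\le1$.

The following standard rounding argument gives a version with integer coefficients of a bound of DeVore and Temlyakov [19].

**Lemma 6.** *For every power of two $m$, there is a sum $S$ of at most $m$ atoms of level $j$, with repetitions allowed, such that*
$$\|u_j-S/m\|_\infty\lesssim\sqrt{\log(2+D_j/m)/m}.$$

*Proof.* We use Spencer's theorem [20]: any $v$ vectors in $[-1,1]^D$ have a signed sum whose maximum norm is $O(\sqrt{v\log(2+D/v)})$. By (7), it suffices to control errors at the $O(D_j)$ points of $\Lambda_j$.

Round the $c_i$ down to multiples of $2^{-l_0}$, with $l_0$ so large that the error is negligible. Suppose now that they are nonnegative multiples of $2^{-l}<1/m$, with sum at most $1$. At most $2^l$ of them are odd multiples. Choose Spencer's signs $\epsilon_i$ for the corresponding atoms, and reverse all signs if necessary so that $\sum\epsilon_i\le0$.

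Add $2^{-l}\epsilon_i$ to these coefficients. All coefficients become nonnegative multiples of $2^{-l+1}$, with sum at most $1$. Since $v\log(2+D/v)$ increases with $v$, the function changes by $O(2^{-l/2}\sqrt{\log(2+D_j/m)})$. Iterate, and sum these errors over $2^l>m$. $\square$

## 4. The Proof of Theorem 2

For the lower bound, fix an integer $k>s+d/2$. We have $\|\partial^\alpha g_\epsilon\|_2\lesssim r^{|\alpha|}$ for $|\alpha|\le k$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|g_\epsilon\|_{\mathscr B^s}\le r^s\,\big\|(1+|\omega|/r)^{s-k}\big\|_2\,\big\|(1+|\omega|/r)^k\hat g_\epsilon\big\|_2\lesssim r^{s+d/2}.$$
Now apply Lemma 4 with $\lambda=cr^{-s-d/2}$.

For the upper bound, words may contain any gate $R(\omega\cdot y)$ at unit cost. Lemma 2 and (2) remain valid, with $F\in\Sigma_n^{\rm tr}$. Every atom is now a signal of cost $1$. The next claim shares repeated patterns, following Lupanov's method for Boolean circuits [21].

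**Claim 3.** *Let $S$ be a sum of at most $m$ atoms of level $j$, where $m\le N^{O(1)}$ is a power of two. Then $S/m$ is a signal of cost*
$$\frac{m\log(2+D_j/m)}{\log N}+N^{1/2}\quad\text{if }m\le D_j,$$
*and of cost*
$$\Big(\frac{D_j}{\log N}+N^{1/2}\Big)\log\frac{2m}{D_j}\quad\text{if }m>D_j.$$

First let $m\le D_j$. Put $K=2+D_j/m$ and $L=\lfloor c\log N/\log K\rfloor$, where $c=c(d)$ is small. If $L=0$ or $m\le N^{1/2}$, the trivial cost $m$ suffices. So assume $L\ge1$ and $m>N^{1/2}\ge L$.

Partition the frequencies using lattice cubes $\beta+\{0,\dots,b-1\}^d$, where $b=\lceil(LK)^{1/d}\rceil$. We need $O(1+D_j/(LK))=O(m/L)$ cubes. Within each cube, divide the atoms of $S$ into groups of size $L$ and at most one smaller group. This gives $O(m/L)$ groups in total.

Each group has the form $\operatorname{Re}(e^{i\beta\cdot y}v(y))$. Its *pattern* $v$ is a sum of at most $L$ terms $i^\nu e^{i\xi\cdot y}$ with $\xi\in\{0,\dots,b-1\}^d$. For small $c$, the number of patterns is at most
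$$\binom{4b^d+L}{L}\le\big(e(1+2^{d+2}K)\big)^L\le N^{1/4}.$$
For each pattern that occurs, let $I_v$ be the multiset of corners $\beta$ of its groups. Then
$$\frac Sm=\sum_v\frac{L|I_v|}m\operatorname{Re}\Big[\Big(\frac1{|I_v|}\sum_{\beta\in I_v}e^{i\beta\cdot y}\Big)\frac{v(y)}L\Big].$$
The coefficients $L|I_v|/m$ are bounded. The real and imaginary parts of the two factors are signals of costs $|I_v|$ and $L$, respectively. Since $|S/m|\le1$, Lemma 2 shows that $S/m$ is a signal of cost $m/L+LN^{1/4}$. This proves the first case.

Now let $m>D_j$. Round each coefficient of $S/m$ down to a multiple of $1/D_j$, and expand the remainders in binary. This writes $S/m$ as a combination of $1+\log_2(m/D_j)$ sums of $O(D_j)$ atoms, each with a coefficient at most $1/D_j$. Split each into $O(1)$ sums of at most $D_j$ atoms and apply the first case. This proves Claim 3.

Let $N=2^J$ and $j_1=J+\lfloor dJ/(2s)\rfloor$. We divide the series (9) into four ranges.

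*Levels $j\le J/2$.* Their sum is a signal of cost $N^{d/2}$. Splitting it into $\lceil N^{1/4}\rceil$ equal parts shows that it is a phase of cost $N^{3d/4}$. At every higher level $\delta_j\lesssim N^{-s/2}$, so $\delta_j$ times a signal is a phase.

*Levels $J/2<j\le J$.* Apply Lemma 6 with $m\asymp N^d2^{2(s+1)(J-j)}$ and $m>D_j$. The error in $\delta_ju_j$ is $O(N^{-s-d/2}2^{-(J-j)})$. By Claim 3, the cost is $(J-j+1)(2^{jd}/J+N^{1/2})$.

*Levels $J<j\le j_1$.* Apply Lemma 6 with $m\asymp N^d2^{-s(j-J)}$ and $m\le D_j$. The error is $O(N^{-s-d/2}2^{-s(j-J)/2}\sqrt{j-J})$. The cost is $N^d2^{-s(j-J)}(j-J)/J+N^{1/2}$.

*Levels $j>j_1$.* Discard them. The total error is $O(N^{-s-d/2})$.

Summing, we obtain a phase of cost $N^d/J$ within $O(N^{-s-d/2})$ of $\phi$ in the uniform norm. Apply (2) with $A=s+d/2$, and choose $N^d\asymp n\log n$ as in Section 2. $\square$

## 5. The Proof of Theorem 3

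Theorem 2 gives $E_n\gtrsim(n\log n)^{-1/2-s/d}$. For the other lower bound, take $f(x)=cn^{-s}\sin(8\pi nx_1)$. Multiplying by a fixed smooth cutoff shows that $f\in\mathcal F^s$ when $c$ is small.

For fixed $x_2,\dots,x_d$, any $F\in\Sigma_n$ is a trigonometric polynomial of degree at most $n$ in $x_1$. It changes sign at most $2n$ times on $[0,1]$. Hence it does not change sign on at least $2n$ of the $4n$ periods of $f$. Each such period contributes at least $cn^{-s}/(4\pi n)$ to $\int|f-F|\,dx_1$. Therefore $E_n\gtrsim n^{-s}$.

For the upper bounds we return to fixed encodings, and visit the retained frequencies along a short lattice path.

**Claim 4.** *Let $g=\sum_{i=1}^mc_i\cos\theta_i$, where $\theta_i=\xi_i\cdot y+b_i$, $\xi_i\in\mathbb Z^d$, $|\xi_i|_\infty\le2^j$ and $\sum|c_i|\le1$. Then $g$ is a signal of cost $2^jm^{1-1/d}$.*

Define the Hermitian matrices
$$H_i^\pm=\tfrac14c_iR(\pm\theta_i)XR(\mp\theta_i)=\tfrac14c_i(\cos\theta_i\,X\pm\sin\theta_i\,Y).$$
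Their sum is $gX/2$, and the sum of their norms is at most $\frac12$.

There is a closed path from $0$ through the $2m$ points $\pm\xi_i$ whose $\ell^1$ length is $O(2^jm^{1-1/d})$. To construct it, divide $[-2^j,2^j]^d$ into $\lceil m^{1/d}\rceil^d$ equal cubes, and visit them in an order in which consecutive cubes are adjacent. Order the $H_i^\pm$ along this path.

Call the product of all the matrices
$$e^{-itH_i^\pm}=R(\pm\theta_i)e^{-itc_iX/4}R(\mp\theta_i),$$
in this order or its reverse, a *sweep* with time $t$. Adjacent rotations merge, and $R(\xi\cdot y+b)$ is a word of length $|\xi|_1$. So a sweep is a word of length $O(2^jm^{1-1/d})$.

We use Suzuki's product formulas [22]. For every $K$, a product of $O_K(1)$ sweeps, whose times are fixed multiples of $\tau$, approximates $e^{-i\tau\sum H}$ within $C_K|\tau|^K$. This holds whenever $|\tau|\le1$ and $\sum\|H\|\le1$, with $C_K$ independent of the number of summands. For $|\tau|\le N^{-\gamma}$, take $K>A/\gamma$ and conjugate $X$ to $Z$. This proves Claim 4.

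Let $N=2^J$, with $N^d$ comparable to a sufficiently small constant multiple of $n$. Keep the levels $j\le J$ of (9) in full. By Claim 4, level $j$ is a signal of cost $2^{jd}$. After splitting the levels $j\le J/2$ into $\lceil N^{1/4}\rceil$ equal parts, their total is a phase of cost $N^d$. Discard the levels $j>dJ$, with error $O(n^{-s})$.

For $J<j\le dJ$ we threshold, as in [1, 2]. Given a budget $n_j>0$, keep the
$$m_j=\lfloor(n_j2^{-j})^{d/(d-1)}\rfloor$$
largest coefficients of $u_j$. By Claim 4, $\delta_j$ times the retained sum is a phase of cost $n_j$.

Each discarded coefficient is at most $1/(m_j+1)$, and their sum is at most $1$. Every atom is orthogonal on the torus to all but a bounded number of others. So the $L^2$ error at level $j$ is at most a constant times
$$\delta_j(m_j+1)^{-1/2}\le(2^{js}\delta_j)\,2^{j(s_*-s)}n_j^{-s_*}. \tag{10}$$

Put $\mu=|s-s_*|/(2s_*)$ and choose
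$$n_j=\begin{cases}N^d2^{-\mu(dJ-j)},&s<s_*,\\N^d/J,&s=s_*,\\N^d2^{-\mu(j-J)},&s>s_*.\end{cases}$$
In each case $\sum_jn_j\lesssim N^d$. By (9), the errors (10) sum to
$$O(N^{-ds}),\qquad O\big((N^d/J)^{-s}\big),\qquad O\big(N^{-s-(d-1)s_*}\big)=O(N^{-s-d/2}),$$
respectively. Each bound also covers the discarded tail. Since cosine is $1$-Lipschitz, (2) with $A=ds$ gives the stated estimates. $\square$

## 6. Conclusion

On Hölder classes in two or more variables, one qubit with fixed encodings attains the best order available to any circuit in $\Gamma_n$, namely $(n\log n)^{-s/d}$. With trainable frequencies, one qubit is also optimal on Barron classes, where the order is $(n\log n)^{-1/2-s/d}$. In both cases the expectation of $Z$ approximates the target directly, without rescaling.

For fixed encodings on Barron classes we have determined the $L^2$ exponent for all $s$, but a logarithmic gap remains when $s\ge d/(2(d-1))$. Our constants depend on the dimension, and the results concern expressive power and not training.
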